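# The exact pre-testing bias of a bootstrap diagnostic test

Claude

*Autonomous unpublished manuscript*

Cavaliere, Fanelli and Georgiev (2025) check a Gaussian approximation by testing $m$ bootstrap draws for normality. They prove that passing leaves later inference asymptotically unaffected if $m$ grows slowly. We determine how far this result extends for the Kolmogorov–Smirnov test. Let $N$ be the sample size or, in instrumental variable regression, the concentration parameter. Suppose the bootstrap distribution has a two-term Edgeworth expansion whose leading term is non-zero and subject to sampling error. Then the pre-testing bias has exact order $\min\{1,m/N^{3/2}\}$. This holds for $m=o(N\log N)$ under moment conditions and for $m=o(N^2)$ under exponential tail bounds, and a heavy-tailed example shows that moments alone do not allow a larger order of $m$. In particular, passing can destroy the second-order accuracy of the bootstrap once $m/\sqrt N\to\infty$. If the leading term vanishes, the original rate condition is sharp. In a Gaussian model with one instrument, estimated error covariance and suitably drifting parameters, the diagnostic then becomes a randomized Hausman pre-test, after which the conditional size of the $t$-test can be arbitrarily close to one.

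**Keywords:** Bootstrap diagnostics; Pre-testing bias; Edgeworth expansions; Log-concavity.

## 1 Introduction

Consider a statistic $T_n$, computed from data $D_n$, and a bootstrap counterpart $T_n^*$ with conditional cdf $\hat G_n$. Let $\hat G^*_{n,m}$ be the empirical cdf of $m$ conditionally independent draws of $T_n^*$. Cavaliere, Fanelli and Georgiev (2025) [CFG] propose to rely on the Gaussian approximation to $T_n$ only if these draws look standard normal. With the Kolmogorov–Smirnov [KS] distance and a critical value $c>0$, the diagnostic is passed on the event
$$\mathcal P:=\{\sqrt m\,\|\hat G^*_{n,m}-\Phi\|_\infty\le c\}.$$
Its pre-testing bias is the largest change that passing causes in the probability of an event determined by the data:
$$\Delta_{n,m}:=\sup_{A\in\sigma(D_n)}|\mathbb P(A\mid\mathcal P)-\mathbb P(A)|.$$

CFG assume that $\|\hat G_n-\Phi\|_\infty=O_p(n^{-\alpha})$ and $m=o(n^{2\alpha})$; typically $\alpha=1/2$. Their Theorems 3.1 and 4.1 then give correct asymptotic size and $\Delta_{n,m}\to0$. These theorems provide no rate for the bias and do not say whether the condition on $m$ is needed. Their simulations suggest that size and bias behave differently. With $m=n$ the diagnostic rejects about twice as often as it should, yet the subsequent $t$-test is unaffected.

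We derive an asymptotically exact formula for $\Delta_{n,m}$. Let $N$ be the effective sample size, and suppose that $\hat G_n$ has a two-term Edgeworth expansion with a non-zero, estimated leading term. Within a range of $m$ set by the tails of the data,
$$\Delta_{n,m}=(1+o(1))\Big\{2\Phi\Big(\frac{\sigma m}{2N^{3/2}}\Big)-1\Big\},\tag{1.1}$$
where $\sigma>0$ depends on the model, on $c$ and on the limit of $m/N$. Three thresholds follow.

| Number of draws | Consequence |
|---|---|
| $m\gg N^{1/2}$ | The bias exceeds $1/N$, the order of the coverage error of percentile-$t$ intervals. |
| $m\asymp N$ | The diagnostic has the wrong size, but its bias is only of order $N^{-1/2}$. |
| $m\asymp N^{3/2}$, light tails | The bias no longer vanishes, and passing can shift the limit law of $T_n$. |

For heavy-tailed data, we give an example in which the last threshold falls to $N\log N$.

When $m\gg N$, passing is a rare event. This changes if the leading Edgeworth term is close to zero. Size and bias then break down together at $m\asymp N^2$, where the probability of passing has a positive limit. In instrumental variable [IV] regression $N$ is unknown and may be much smaller than $n$. We show that every choice of $m\to\infty$ with $m=o(n^2)$ meets this case along some sequence of parameters.

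The exponent $3/2$ has a simple explanation. The log-probability of passing falls by an amount of order $m\|\hat G_n-\Phi\|_\infty^2\asymp m/N$, and the data perturb this amount by a fraction $N^{-1/2}$. A proof must therefore control *ratios* of probabilities that may be exponentially small, although $\hat G_n$ may be discrete and is known only up to a remainder in the sup norm. We do this by showing that the probability of passing is a log-concave function of $\hat G_n$, for every $m$.

Normality tests on bootstrap draws were used by Angelini, Cavaliere and Fanelli (2022, 2024), and Junare (2026) applies them to non-Gaussian structural VARs with $m=o(n)$. As far as we know, this literature gives only sufficient conditions for the bias to vanish. The failure of pointwise arguments after a pre-test is a theme of Leeb and Pötscher (2005), and Guggenberger (2010) establishes it for the Hausman pre-test. Viewing a randomized selection as a reweighting of the data is standard in selective inference (Tian and Taylor, 2018). The local power of the KS test is studied by Milbrodt and Strasser (1990). Our logarithmic estimates of its type II error adapt the classical arguments for Hodges–Lehmann efficiency (see Nikitin, 1995).

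**Structure of the paper.** Section 2 introduces an IV example. Section 3 proves (1.1), and Section 4 gives its implications for inference. Section 5 treats a vanishing leading term and a modified test with smaller bias. Section 6 covers the non-parametric bootstrap, and Section 7 concludes. Appendix A fixes notation, and Appendices B and C contain the proofs.

## 2 An example with one instrument

Let
$$y_i=\beta x_i+u_i,\qquad x_i=\pi_nz_i+v_i,\qquad i=1,\dots,n,$$
where the scalar $z_i$ is non-random and $n^{-1}\sum z_i^2=1$. The errors are i.i.d. Gaussian with mean zero, unit variances and correlation $\rho_n$. We assume that
$$\rho_n\to\rho\in(-1,1),\qquad\pi_n\to\pi\in[0,\infty),\qquad\mu:=\sqrt n\,\pi_n\to\infty .$$

The bootstrap generates Gaussian data from the IV estimate $\hat\beta$, the first-stage estimate $\hat\pi$ and the residual covariance matrix. The latter has standard deviations $\hat\sigma_u,\hat\sigma_v$ and correlation $\hat\rho$. This is the running example of CFG with one instrument, except that the covariance matrix is estimated. Set
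$$T_n:=\sqrt n\,|\hat\pi|(\hat\beta-\beta)/\hat\sigma_u,\qquad T_n^*:=\sqrt n\,|\hat\pi|(\hat\beta^*-\hat\beta)/\hat\sigma_u,\qquad\hat\mu:=\sqrt n\,\hat\pi/\hat\sigma_v .$$
Both $T_n$ and $T_n^*$ are asymptotically standard normal. Appendix C shows that, uniformly in $x$,
$$\hat G_n(x)=\Phi(x)+\frac{\hat\rho}{\hat\mu}x^2\phi(x)+\frac{(3\hat\rho^2-1)x^3-\hat\rho^2x^5}{2\hat\mu^2}\phi(x)+O(\hat\mu^{-3}).\tag{2.1}$$

**Remark 2.1.** The effective sample size is $N=\mu^2$. The coefficient $\hat\rho/\hat\mu$ has a sampling error of order $1/N$ that is correlated with $T_n$. The diagnostic favours samples in which this coefficient is close to zero, and this is the source of the bias. □

## 3 Measuring pre-testing bias

### 3.1 Preliminaries

Let $\hat a_n:=\mathbb P(\mathcal P\mid D_n)$. Conditioning on $\mathcal P$ multiplies the law of the data by $\hat a_n/\mathbb E\hat a_n$, so
$$\Delta_{n,m}=\tfrac12\,\mathbb E\,|\hat a_n/\mathbb E\hat a_n-1|.\tag{3.1}$$

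Fix an integer $k$. Let $\mathcal V$ be the space of functions $P\phi$, with $P$ a polynomial of degree at most $k$, and let $\mathcal V_e$ be its subspace of even functions. We use the inner product $\langle f,g\rangle:=\int f'g'/\phi$ and the associated norm $|f|$.

**Assumption 1.** For some $N=N_n\to\infty$,
$$\hat G_n=\Phi+N^{-1/2}p_n+N^{-1}(S_n+q_n)+N^{-3/2}r_n,\tag{3.2}$$
where:

(i) $p_n\to p$ in $\mathcal V_e$ and $q_n\to q$ in $\mathcal V$ are non-random;

(ii) $S_n\in\mathcal V_e$ is a function of the data, and $S_n\overset d\to S$ with $S$ centred Gaussian;

(iii) there are a constant $C$ and numbers $\varepsilon_n$, with $e^{-N}\le\varepsilon_n=O(N^{-2})$, such that $M_n:=|S_n|+\|r_n\|_\infty$ satisfies
$$\mathbb P(M_n>x)\le Ce^{-x^2/C}+\varepsilon_n\quad\text{for all }x>0 .$$

Here $p_n$ is the first Edgeworth term and $S_n$ is its normalized estimation error. In our applications, moment conditions give $\varepsilon_n\asymp N^{-2}$, while bounded or Gaussian data give $\varepsilon_n=e^{-N/C}$.

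Let $B$ be a standard Brownian bridge. For $f\in\mathcal V$, put
$$a(f):=\mathbb P(\|B\circ\Phi+f\|_\infty\le c),\qquad\Lambda(f):=-\log a(f).$$
The nominal level of the diagnostic is $1-a(0)$. The function $\Lambda$ is finite and smooth; see Appendix A. Define
$$L_t(g,s):=\begin{cases}D^2\Lambda(0)[g,s],&t=0,\\ t^{-1}D\Lambda(tg)[s],&0<t<\infty,\\ \langle g,s\rangle,&t=\infty.\end{cases}$$
Finally, let $\xi_t:=L_t(p,S)$. This is a centred Gaussian variable, and we denote its standard deviation by $\sigma_t$.

### 3.2 The exact order of the bias

**Theorem 3.1.** *Let Assumption 1 hold, with $p\ne0$ belonging to the support of $S$. Suppose that*
$$m\to\infty,\qquad m=o\big(N\log(1/\varepsilon_n)\big),\qquad t_n:=\sqrt{m/N}\to t\in[0,\infty].$$
*Then $\sigma_t>0$ and, with $\lambda_n:=m/N^{3/2}$,*
$$\Delta_{n,m}=(1+o(1))\{2\Phi(\sigma_t\lambda_n/2)-1\}.$$

The support condition holds, for instance, if $S$ is a non-degenerate random multiple of $p$. If $t_n$ does not converge, a subsequence argument still gives $\Delta_{n,m}\asymp\min\{1,\lambda_n\}$. Within the stated range, the bias therefore vanishes if and only if $m=o(N^{3/2})$.

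**Remark 3.1.** The size of the diagnostic has a different threshold. If $t<\infty$, then $\mathbb P(\mathcal P)\to a(tp)$, which is less than $a(0)$ when $t>0$ (Lemma B.4). If $t=\infty$, then $\mathbb P(\mathcal P)\to0$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Thus $m=o(N)$ is necessary for correct size but not for vanishing bias. □

### 3.3 An example with one instrument (cont'd)

**Proposition 3.1.** *The model of Section 2 satisfies Assumption 1 with $N=\mu^2$, $\varepsilon_n=e^{-N/C}$ and*
$$p_n=\rho_nx^2\phi,\qquad q_n=\tfrac12\{(3\rho_n^2-1)x^3-\rho_n^2x^5\}\phi,\qquad S=Z_\rho\,x^2\phi .$$
*Moreover, $(T_n,S_n)\overset d\to(T,S)$, where $(T,Z_\rho)$ is Gaussian, $T\sim\mathcal N(0,1)$ and $\operatorname{Cov}(T,Z_\rho)=-1$. If $\pi=\rho=0$, then $Z_\rho=-T$.*

For $\rho\ne0$ and $m=o(\mu^4)$, the bias is therefore of order $\min\{1,m/\mu^3\}$. With a fixed strong instrument and $m=n$, the diagnostic over-rejects while its bias is of order $n^{-1/2}$. Tables 1 and 2 of CFG show this pattern for a residual bootstrap.

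## 4 Inference after the diagnostic

The bias is not confined to artificial events. Passing tilts the law of the data exponentially in the direction $-\xi_t$, and so affects statistics that are correlated with $\xi_t$.

**Theorem 4.1.** *Let the conditions of Theorem 3.1 hold. Suppose that $(T_n,S_n)\overset d\to(T,S)$, jointly Gaussian with $T\sim\mathcal N(0,1)$.*

*(a) If $\lambda_n\to0$, and $\hat z_n$ is a function of the data with $\hat z_n\overset p\to z\in\mathbb R$, then*
$$\mathbb P(T_n\le\hat z_n\mid\mathcal P)-\mathbb P(T_n\le\hat z_n)=\lambda_n\{\phi(z)\operatorname{Cov}(T,\xi_t)+o(1)\}.$$

*(b) If $\lambda_n\to\tau\in(0,\infty)$, then, conditionally on $\mathcal P$,*
$$T_n\overset d\to\mathcal N\big(-\tau\operatorname{Cov}(T,\langle p,S\rangle),\,1\big).$$

The shift in (b) does not depend on $c$. Lowering the nominal level of the diagnostic to another fixed value does not reduce it.

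### 4.1 An example with one instrument (cont'd)

We have $|x^2\phi|^2=\int(2x-x^3)^2\phi=7$. Hence, if $\rho\ne0$ and $m/\mu^3\to\tau\in(0,\infty)$, then conditionally on passing
$$T_n\overset d\to\mathcal N(7\rho\tau,1).$$
The IV estimates that survive the diagnostic are displaced in the direction of the least squares bias.

## 5 Extensions

### 5.1 A vanishing leading term

If $p_n=O(N^{-1/2})$, then $\|\hat G_n-\Phi\|_\infty=O_p(1/N)$, and the argument of CFG allows $m=o(N^2)$. This cannot be relaxed to $m=O(N^2)$.

**Theorem 5.1.** *Let Assumption 1 hold with $\sqrt Np_n\to\bar p$, and suppose that $S$ is not almost surely zero. If $\sqrt m/N\to\omega\in(0,\infty)$, then*
$$\hat a_n=a\big(\omega(\bar p+S_n+q)\big)+o_p(1),$$
*and both $\mathbb P(\mathcal P)$ and $\Delta_{n,m}$ converge to positive limits.*

In the IV model, take any sequence $m\to\infty$ with $m=o(n^2)$. For a fixed $\eta\ge0$, choose
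$$\pi_n=m^{1/4}n^{-1/2},\qquad\rho_n=\eta\,m^{-1/4}.\tag{5.1}$$
The concentration parameter $\mu^2=\sqrt m$ diverges. The $t$-test is asymptotically exact and the bootstrap is consistent.

**Corollary 5.1.** *Under (5.1), let $H_n:=\mu(\hat\beta_{\rm OLS}-\hat\beta)$. Then $H_n=\eta-T_n+o_p(1)$ and*
$$\hat a_n=\psi(H_n)+o_p(1),\qquad\psi(y):=a\big((yx^2-x^3/2)\phi\big).$$
*The function $\psi$ is positive, even and non-increasing in $|y|$. For each $\eta$, both $\mathbb P(\mathcal P)$ and $\Delta_{n,m}$ have positive limits. For every $z\in\mathbb R$,*
$$\lim_{\eta\to\infty}\ \lim_{n\to\infty}\mathbb P(T_n>z\mid\mathcal P)=1 .$$

Up to $o_p(1)$, $H_n$ is the signed Durbin–Wu–Hausman statistic. A diagnostic intended to detect weak instruments thus acts as a randomized test of exogeneity, and it inherits the type of distortion found by Guggenberger (2010).

**Remark 5.1.** The corollary does not contradict CFG, because $\sqrt m\|\hat G_n-\Phi\|_\infty$ does not vanish under (5.1). It shows that no deterministic choice of $m\to\infty$ with $m=o(n^2)$ makes their conclusion uniform in this model. The limiting probability of passing is positive for each $\eta$, but tends to zero as $\eta\to\infty$. □

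### 5.2 Random signs

The bias comes from $S_n$, which is an even function. It can therefore be reduced by multiplying each bootstrap draw by an independent fair sign before applying the KS test. Let $\mathcal P^s$ be the event of passing this modified test, and $\Delta^s_{n,m}$ its bias.

**Proposition 5.1.** *Under Assumption 1, if $m\to\infty$ and $m=O(N^2)$, then*
$$\Delta^s_{n,m}=O(\sqrt m/N^{3/2}).$$
*If $m=o(N^2)$, then also $\mathbb P(\mathcal P^s)\to a(0)$.*

The bound is smaller than $\lambda_n$ by a factor $\sqrt m$, and it is $O(m^{-1/4})$ under (5.1). The cost is that the test detects only those departures from normality that survive symmetrization.

## 6 Applications

We now consider the non-parametric i.i.d. bootstrap, with $N=n$.

### 6.1 Smooth functions of means

Consider a standardized or studentized smooth function of a mean of i.i.d. vectors. Suppose that the vectors satisfy Cramér's condition and have sufficiently many moments. Theorem 5.1 of Hall (1992) gives a constant $C$ such that, outside an event of probability $O(n^{-2})$,
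$$\|\hat G_n-\Phi-n^{-1/2}\hat P_1\phi-n^{-1}\hat P_2\phi\|_\infty\le Cn^{-3/2}.$$
Here $\hat P_1$ and $\hat P_2$ are the sample versions of the Edgeworth polynomials $P_1$ and $P_2$. The first is even, and the coefficients of both are smooth functions of sample moments.

Set $p_n=P_1\phi$, $q_n=P_2\phi$ and $S_n=\sqrt n(\hat P_1-P_1)\phi$. The delta method and the Fuk–Nagaev inequality, applied to the sample moments, give Assumption 1 with $\varepsilon_n=Cn^{-2}$. The range in Theorem 3.1 is then $m=o(n\log n)$.

**Loss of second-order accuracy.** Let $T_n$ be the studentized mean of observations $y_i$ that have a density, mean zero, variance one, skewness $\gamma\neq0$ and excess kurtosis $\kappa$. Then $p=\gamma e$ and $S=Z_\gamma e$, where $e:=(2x^2+1)\phi/6$ and $Z_\gamma$ is the limit of $\sqrt n(\hat\gamma-\gamma)$. The sample skewness $\hat\gamma$ has influence function $y^3-3y-\gamma-\frac32\gamma(y^2-1)$. Hence $Z_\gamma$ is non-degenerate and $\operatorname{Cov}(T,Z_\gamma)=\kappa-\frac32\gamma^2$.

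The one-sided percentile-$t$ interval of level $\Phi(z)$ has coverage $\Phi(z)+O(n^{-1})$ (Hall, 1992, Section 3.5). Let $m\to\infty$ with $m=o(n)$, as CFG require. By Theorem 4.1(a), coverage conditionally on passing is
$$\Phi(z)+\frac{m}{n^{3/2}}\Big\{C_0\,\gamma\big(\kappa-\tfrac32\gamma^2\big)\phi(z)+o(1)\Big\}+O(n^{-1}),$$
where $C_0:=L_0(e,e)>0$. If $\kappa\ne\frac32\gamma^2$, second-order accuracy therefore survives the diagnostic if and only if $m=O(\sqrt n)$.

### 6.2 Light and heavy tails

Keep these assumptions on $y_i$. Now let $T_n:=\sqrt n\,\bar y$ and $T_n^*:=\sqrt n(\bar y^*-\bar y)/\hat\sigma$, where $\hat\sigma^2$ is the sample variance.

**Proposition 6.1.** *Let $m\to\infty$.*

*(a) If $y_i$ is bounded, then Assumption 1 holds with $\varepsilon_n=e^{-n/C}$, and $\Delta_{n,m}\asymp\min\{1,m/n^{3/2}\}$ for $m=o(n^2)$.*

*(b) Suppose that $y_i$ has the moments required in Section 6.1, and at least six. Suppose also that $\gamma>0$ and that, for some $\nu>0$, the density is at least $|y|^{-\nu}$ for all sufficiently negative $y$. Then $\Delta_{n,m}\to0$ if $m=o(n\log n)$. In contrast, $\Delta_{n,m}\to1$ if $m/(n\log n)\to\infty$ and $m=o(n^{4/3})$.*

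Since $\nu$ is arbitrary, no fixed number of moments suffices to go beyond the order $n\log n$. The reason is that one negative outlier can cancel the sample skewness. Such an outlier is more likely than a pass on a typical sample.

## 7 Concluding remarks

In the models studied here, a single condition on $m$ does not describe both the size of the diagnostic and its effect on later inference. With a non-zero leading Edgeworth term and light tails, size fails at $m\asymp N$ and the bias appears at $m\asymp N^{3/2}$. Bootstrap refinements can already be lost beyond $m\asymp N^{1/2}$. With a vanishing leading term, the bias appears at the boundary of the range allowed by CFG. Random signs remove the leading source of bias in both cases.

Our proofs concern the KS distance. The log-concavity argument uses the rectangular form of its acceptance region, and does not cover the Cramér–von Mises or Anderson–Darling statistics. We have also not verified Assumption 1 for block bootstraps.

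# Appendix

## A Notation and definitions

We write $\phi$ and $\Phi$ for the standard normal density and cdf, and $Z_1,Z_2,\dots$ for independent standard normal variables. The constant $C$ may change between occurrences and does not depend on $n$. Bounds are asserted for all large $n$. The relation $x_n\asymp y_n$ means that $x_n/y_n$ is bounded away from zero and infinity.

For $f\in\mathcal V$, let $I(f):=\int(f'/\phi)\,d(B\circ\Phi)$. The Cameron–Martin formula gives
$$a(f)=\mathbb E\big[\mathbb I_{\{\|B\|_\infty\le c\}}\exp\{I(f)-|f|^2/2\}\big].\tag{A.1}$$
Hence $a$ is positive and smooth. The same change of measure shows that $\|B\circ\Phi+f\|_\infty$ has no atoms. Clearly $a$ is even and $a(f)\to0$ as $|f|\to\infty$. Since Gaussian measures are log-concave, so is $a$.

We use four further classical results.

- **Brunn–Minkowski.** For convex sets in $\mathbb R^m$ and $0<\theta<1$, $\operatorname{vol}((1-\theta)K_0+\theta K_1)\ge\operatorname{vol}(K_0)^{1-\theta}\operatorname{vol}(K_1)^\theta$.
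- **Convergence of gradients** (Rockafellar, 1970, Theorem 25.7). If differentiable convex functions converge pointwise to a differentiable function on an open convex set, their gradients converge uniformly on compact subsets.
- **Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990). The empirical cdf $F_m$ of $m$ draws from any cdf $F$ satisfies $\mathbb P(\sqrt m\|F_m-F\|_\infty>x)\le2e^{-2x^2}$.
- **Fuk–Nagaev** (Nagaev, 1979). For centred i.i.d. $X_i$ with six moments, $\mathbb P(|n^{-1/2}\sum X_i|>x)\le Ce^{-x^2/C}+Cn^{-2}$ for all $x>0$.

## B Proofs of the main results

Let $U_{(1)}\le\dots\le U_{(m)}$ be uniform order statistics and $d:=c/\sqrt m$. For a bounded càdlàg function $f$, put $F:=\Phi+f/\sqrt m$, which need not be a cdf. Define
$$a_m(f;c):=\mathbb P\Big\{F\big(\Phi^{-1}(\tfrac im-d)-\big)\le U_{(i)}\le F\big(\Phi^{-1}(\tfrac{i-1}m+d)\big)\text{ for all }i\Big\}.\tag{B.1}$$
An inequality is omitted when the argument of $\Phi^{-1}$ lies outside $(0,1)$. We write $a_m(f):=a_m(f;c)$ and $\Lambda_m:=-\log a_m$.

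**Lemma B.1.** *If $F$ is a cdf, then $a_m(f)$ is the probability that $m$ draws from $F$ pass the KS test. The function $\Lambda_m$ is convex on the space of bounded càdlàg functions, with values in $[0,\infty]$.*

**Proof.** An ordered sample $X_{(1)}\le\dots\le X_{(m)}$ passes exactly when
$$i/m-d\le\Phi(X_{(i)})\le(i-1)/m+d\quad\text{for all }i.$$
This remains true with ties. Substituting $X_{(i)}=F^{-1}(U_{(i)})$ gives (B.1), up to a null set.

Let $K(f)$ be the convex subset of $\{0\le u_1\le\dots\le u_m\le1\}$ defined by the inequalities in (B.1). Then $a_m(f)=m!\operatorname{vol}K(f)$. The inequalities are jointly affine in $(f,u)$, so
$$K((1-\theta)f+\theta g)\supseteq(1-\theta)K(f)+\theta K(g).$$
Convexity follows from the Brunn–Minkowski inequality. □

We next truncate the Edgeworth terms so that they define densities. For $f\in\mathcal V$, let $h_f$ be the function $(f'/\phi)\mathbb I_{\{|x|\le\log N\}}$ minus its mean under $\Phi$. Let $\tilde f(x):=\int_{-\infty}^xh_f\,d\Phi$. Both depend linearly on $f$, and $h_f\to f'/\phi$ in $L^2(\Phi)$. Moreover,
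$$\int h_f^2\,d\Phi\le|f|^2,\qquad\|h_f\|_\infty\le C|f|(\log N)^{k+1},\qquad\|f-\tilde f\|_\infty\le|f|N^{-2}.\tag{B.2}$$
The last bound follows from $\|f-\tilde f\|_\infty\le2|f|\,\mathbb P(|Z_1|>\log N)^{1/2}$.

Let $\mathcal P_0$ be the event that $Z_1,\dots,Z_m$ pass the test, and define
$$A_n(f):=\mathbb E\Big[\mathbb I_{\mathcal P_0}\prod_{i=1}^m\big(1+h_f(Z_i)/\sqrt m\big)\Big].$$
This is a polynomial in $f$. Put $\Gamma_n:=-\log A_n$ wherever $A_n>0$.

Fix $K<\infty$ and recall that $t_n=\sqrt{m/N}$. By (B.2), $\|h_f\|_\infty/\sqrt m\to0$ uniformly over $|f|\le Kt_n$. On this ball, $\Phi+\tilde f/\sqrt m$ is thus a cdf with density $(1+h_f/\sqrt m)\phi$, and $\Gamma_n(f)=\Lambda_m(\tilde f)$.

**Lemma B.2.** *Let $m,N\to\infty$. Uniformly over $|f|\le Kt_n$ and càdlàg $r$ with $\|r\|_\infty\le c/4$,*
$$\Gamma_n(f)\le(\tfrac12+o(1))|f|^2+C(1+|f|),\tag{B.3}$$
$$|\Lambda_m(\tilde f+r)-\Gamma_n(f)|\le C(1+|f|^2)\|r\|_\infty.\tag{B.4}$$

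**Proof.** Let $X:=\sum_i\log(1+h_f(Z_i)/\sqrt m)$. By (B.2) and Taylor's formula, $\mathbb EX\ge-(\frac12+o(1))|f|^2$ and $\operatorname{Var}X\le4|f|^2$. The Jensen and Cauchy–Schwarz inequalities give
$$A_n(f)\ge\mathbb P(\mathcal P_0)e^{\mathbb E[X\mid\mathcal P_0]},\qquad\mathbb E[X\mid\mathcal P_0]\ge\mathbb EX-2|f|\,\mathbb P(\mathcal P_0)^{-1/2}.$$
Since $\mathbb P(\mathcal P_0)\to a(0)>0$, this proves (B.3). The argument applies to any fixed positive critical value.

The function $(\Phi+\tilde f/\sqrt m)\circ\Phi^{-1}$ has slope at least $1/2$. Replacing $c$ by $c/2$ therefore tightens each inequality in (B.1) by at least $d/4\ge\|r\|_\infty/\sqrt m$. Hence $a_m(\tilde f+r;c)\ge a_m(\tilde f;c/2)$.

By (B.3) for the critical value $c/2$, the convex function $J(r):=\Lambda_m(\tilde f+r)$ takes values in $[0,C(1+|f|^2)]$ on the ball of radius $c/4$. Convexity along rays gives
$$J(\pm r)-J(0)\le(4C/c)(1+|f|^2)\|r\|_\infty .$$
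The matching lower bound follows from $J(r)+J(-r)\ge2J(0)$. □

**Lemma B.3.** *Let $m,N\to\infty$ and $t_n\to t\in[0,\infty]$. Uniformly over bounded sets of $g\in\mathcal V$ and $s\in\mathcal V_e$,*
$$t_n^{-1}D\Gamma_n(t_ng)[s]\to L_t(g,s).$$

**Proof.** *The case $t<\infty$.* Fix $f\in\mathcal V$. Since $\max_i|h_f(Z_i)|/\sqrt m\overset p\to0$, the product defining $A_n(f)$ equals
$$\exp\Big\{m^{-1/2}\sum_i(f'/\phi)(Z_i)-|f|^2/2+o_p(1)\Big\}$$
with probability tending to one. Its second moment is at most $(1+|f|^2/m)^m\le e^{|f|^2}$. The sum converges to $I(f)$ jointly with the empirical process, so (A.1) gives $A_n(f)\to a(f)$.

The second-moment bound also holds when $f$ has complex coefficients. The polynomials $A_n$ are thus locally uniformly bounded on the complexification of $\mathcal V$. By Vitali's theorem they converge locally uniformly, with all derivatives. Since $a>0$ on $\mathcal V$, the same is true of $\Gamma_n\to\Lambda$ on $\mathcal V$.

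If $s$ is even, then $h_s$ is odd. The event $\mathcal P_0$ is invariant under changing the signs of all the $Z_i$. Hence, for every $n$,
$$DA_n(0)[s]=m^{-1/2}\,\mathbb E\Big[\mathbb I_{\mathcal P_0}\sum_ih_s(Z_i)\Big]=0 .$$
It follows that, uniformly on bounded sets,
$$t_n^{-1}D\Gamma_n(t_ng)[s]=\int_0^1D^2\Gamma_n(ut_ng)[g,s]\,du\to\int_0^1D^2\Lambda(utg)[g,s]\,du=L_t(g,s).$$

*The case $t=\infty$.* Fix $g\in\mathcal V$. By (B.3), $\limsup t_n^{-2}\Gamma_n(t_ng)\le|g|^2/2$.

For the reverse inequality, let $\theta:=N^{-1/2}$ and let $X_1,\dots,X_m$ be i.i.d. with density $(1+\theta h_g)\phi$. Let $w$ be a step function with finitely many jumps, total variation $v(w)$ and $\int w\,d\Phi=0$. If the $X_i$ pass the test, integration by parts gives $\sum_iw(X_i)\le c\sqrt m\,v(w)$. Markov's inequality then yields
$$A_n(t_ng)\le e^{ct_nv(w)}\big(\mathbb Ee^{-\theta w(X_1)}\big)^m,$$
where
$$\mathbb Ee^{-\theta w(X_1)}=1-\theta^2\int(wh_g-w^2/2)\,d\Phi+O(\theta^3).$$
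Since $m\theta^2=t_n^2\to\infty$,
$$\liminf t_n^{-2}\Gamma_n(t_ng)\ge\int(wg'/\phi-w^2/2)\,d\Phi .$$
Letting $w$ approach $g'/\phi$ in $L^2(\Phi)$ shows that $t_n^{-2}\Gamma_n(t_ng)\to|g|^2/2$.

On each fixed ball, and for large $n$, the functions $g\mapsto t_n^{-2}\Gamma_n(t_ng)$ are differentiable. They are convex by Lemma B.1. Their gradients therefore converge locally uniformly, which is the claim. □

**Lemma B.4.** *(a) If $m\to\infty$ and cdfs $F_n$ satisfy $\sqrt m(F_n-\Phi)\to f\in\mathcal V$ uniformly, then the probability of passing under $F_n$ tends to $a(f)$.*

*(b) If $p\ne0$, then $L_t(p,p)>0$ for all $t\in[0,\infty]$, and $a(tp)<a(0)$ for $0<t<\infty$.*

**Proof.** (a) Represent the empirical cdf as $E_m\circ F_n$, where $E_m$ is a uniform empirical cdf. By Donsker's theorem, the KS statistic converges in law to $\|B\circ\Phi+f\|_\infty$, which has no atom at $c$.

(b) The case $t=\infty$ is immediate. Otherwise, let $e:=p/|p|$ and write $B\circ\Phi=I(e)e+B^\perp$, with $B^\perp$ independent of $I(e)$. Then
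$$a(ue)=\int w(y)\phi(y-u)\,dy,\qquad w(y):=\mathbb P(\|ye+B^\perp\|_\infty\le c).$$
The function $w$ is even, log-concave and vanishes at infinity. It is therefore, almost everywhere, a mixture of indicators of intervals $[-y,y]$ with $y>0$. The mixing measure is finite, and it is non-zero because $a(0)>0$.

Each function $u\mapsto\Phi(y-u)-\Phi(-y-u)$ has a negative derivative for $u>0$ and a negative second derivative at zero. The same is then true of $u\mapsto a(ue)$, which proves (b). □

**Proof of Theorems 3.1 and 4.1.** The linear functional $L_t(p,\cdot)$ is positive at $p$, which lies in the support of $S$. Hence $\sigma_t>0$. By passing to subsequences, we may assume that $\lambda_n\to\tau\in[0,\infty]$. The conditions on $m$ and $\varepsilon_n$ imply that $m=o(N^2)$.

*Step 1: an event of high probability.* With $C$ as in Assumption 1(iii), let
$$\Omega_n:=\{M_n^2\le C\log(1/\varepsilon_n)\}.$$
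For $x^2\le C\log(1/\varepsilon_n)$, we have $\mathbb P(M_n>x)\le(C+1)e^{-x^2/C}$. Hence $M_n\le\sqrt{CN}$ on $\Omega_n$, and
$$\mathbb P(\Omega_n^c)=O(\varepsilon_n),\qquad\sup_n\mathbb E[e^{\theta M_n}\mathbb I_{\Omega_n}]<\infty\quad\text{for every }\theta>0.\tag{B.5}$$

*Step 2: linearization.* Put
$$g_n:=p_n+N^{-1/2}q_n,\qquad\hat g_n:=g_n+N^{-1/2}S_n,\qquad Y_n:=\hat a_n/A_n(t_ng_n).$$
By (3.2), $\sqrt m(\hat G_n-\Phi)=t_n\hat g_n+t_nN^{-1}r_n$. On $\Omega_n$, $|\hat g_n|$ is bounded by a constant. By (B.2), the sup distance between $\sqrt m(\hat G_n-\Phi)$ and the truncation of $t_n\hat g_n$ is then at most
$$t_nN^{-1}(1+M_n)=O(\sqrt m/N)=o(1).$$
Thus (B.4) applies and gives, on $\Omega_n$,
$$|\log\hat a_n+\Gamma_n(t_n\hat g_n)|\le C(1+t_n^2)\frac{t_n}{N}(1+M_n)=C\lambda_n\Big(\frac1{\sqrt m}+\frac{\sqrt m}N\Big)(1+M_n).$$
The factor in large parentheses tends to zero. Also, since $t_n^2N^{-1/2}=\lambda_n$,
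$$\Gamma_n(t_n\hat g_n)-\Gamma_n(t_ng_n)=\lambda_n\int_0^1t_n^{-1}D\Gamma_n\big(t_n(g_n+uN^{-1/2}S_n)\big)[S_n]\,du .$$
Lemma B.3 now gives a constant $C_1$ such that
$$|\log Y_n|\le C_1\lambda_n(1+M_n)\quad\text{on }\Omega_n.\tag{B.6}$$
It also gives, for every fixed $M$,
$$\lambda_n^{-1}\log Y_n+L_t(p,S_n)\to0\quad\text{uniformly on }\{M_n\le M\}.\tag{B.7}$$
The sequence $M_n$ is tight, so the left side of (B.7) is $o_p(1)$.

*Step 3: the case $\tau<\infty$.* By (B.3), $Y_n\le\exp\{C(1+m/N)\}$ everywhere. As $m/N=o(\log(1/\varepsilon_n))$,
$$\mathbb E[|Y_n-1|\mathbb I_{\Omega_n^c}]\le\varepsilon_n^{1-o(1)}=o(N^{-3/2})=o(\lambda_n).$$
Together with (B.5) and (B.6), this shows that $(Y_n-1)/\lambda_n$ is uniformly integrable.

Suppose that $\tau=0$. By (B.7), $(Y_n-1)/\lambda_n\overset d\to-\xi_t$, and so $\mathbb EY_n=1+o(\lambda_n)$. By (3.1),
$$\Delta_{n,m}/\lambda_n\to\tfrac12\mathbb E|\xi_t|=\sigma_t/\sqrt{2\pi},$$
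which is Theorem 3.1 in this case. Likewise,
$$\lambda_n^{-1}\mathbb E\big[\mathbb I_{\{T_n\le\hat z_n\}}(Y_n/\mathbb EY_n-1)\big]\to-\mathbb E[\mathbb I_{\{T\le z\}}\xi_t]=\phi(z)\operatorname{Cov}(T,\xi_t).$$
This proves Theorem 4.1(a).

Suppose that $0<\tau<\infty$, so that $t=\infty$. Then $Y_n/\mathbb EY_n$ is uniformly integrable and converges in law to $\exp(-\tau\xi_\infty-\tau^2\sigma_\infty^2/2)$. By (3.1), $\Delta_{n,m}\to2\Phi(\tau\sigma_\infty/2)-1$. Under the conditions of Theorem 4.1 the convergence is joint with that of $T_n$. Reweighting by the limiting density shifts the mean of $T$ by $-\tau\operatorname{Cov}(T,\xi_\infty)$, which proves Theorem 4.1(b).

*Step 4: the case $\tau=\infty$.* Fix $M$ and put $b:=C_1(1+M)$. For large $n$, (B.6) gives $Y_n\le e^{b\lambda_n}$ on $\{M_n\le M\}$.

Since $\sigma_\infty>0$ and $M_n$ is tight, there is an $M'$ such that
$$\liminf\mathbb P\big(M_n\le M',\ \langle p,S_n\rangle<-b-2\big)>0 .$$
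On this event, (B.7) gives $Y_n\ge e^{(b+1)\lambda_n}$ for large $n$. Therefore $\mathbb P(M_n\le M\mid\mathcal P)=O(e^{-\lambda_n})\to0$, and
$$\liminf\Delta_{n,m}\ge\liminf\mathbb P(M_n\le M).$$
Letting $M\to\infty$ gives $\Delta_{n,m}\to1$. □

**Proof of Theorem 5.1.** By (3.2), $\sqrt m(\hat G_n-\Phi)=\omega(\bar p+S_n+q)+o_p(1)$ in the sup norm. Lemma B.4(a) holds along every convergent sequence, and hence uniformly over compact subsets of $\mathcal V$. Since $S_n$ is tight, the representation of $\hat a_n$ follows.

Thus $\hat a_n\overset d\to Y:=a(\omega(\bar p+S+q))$. As $\hat a_n$ is bounded,
$$\mathbb P(\mathcal P)\to\mathbb EY>0,\qquad\Delta_{n,m}\to\tfrac12\mathbb E|Y/\mathbb EY-1|.$$
The support of $S$ contains a line, and $a$ is continuous, positive and vanishes at infinity. Hence $Y$ is not constant, and the second limit is positive. □

**Proof of Proposition 5.1.** The signed draws have cdf $\hat G_n^s(x)=\frac12\{\hat G_n(x)+1-\hat G_n((-x)-)\}$. The even terms in (3.2) cancel. Let $f_n$ be the odd part of $\sqrt m\,q_n/N$. It is non-random and satisfies $|f_n|\le C\min\{1,t_n\}$. By (B.2),
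$$\|\sqrt m(\hat G_n^s-\Phi)-\tilde f_n\|_\infty\le\sqrt m\,N^{-3/2}(1+M_n).$$

Lemma B.2 gives $A_n(f_n)\ge1/C$, and $|a_m(\tilde f_n+r)-A_n(f_n)|\le C\|r\|_\infty$ for $\|r\|_\infty\le c/4$. After enlarging $C$, the last bound holds for all $r$, because both terms are probabilities. By (B.5), which uses only Assumption 1,
$$\mathbb E\,|\mathbb P(\mathcal P^s\mid D_n)-A_n(f_n)|\le C\sqrt m\,N^{-3/2}+O(N^{-2}).$$
The first claim follows from (3.1). If $m=o(N^2)$, then $f_n\to0$, and Lemma B.4(a) gives the second. □

## C Additional proofs and results

**Proof of (2.1) and Proposition 3.1.** Suppose that $\hat\mu>0$ and put $\delta:=1/\hat\mu$. Given the data, $T_n^*$ has the law of $\zeta_u^*/(1+\delta\zeta_v^*)$, where $\zeta_u^*$ and $\zeta_v^*$ are standard normal with correlation $\hat\rho$. When the denominator is positive, the event $\{T_n^*\le x\}$ equals $\{\zeta_u^*-\delta x\zeta_v^*\le x\}$. For small $\delta$ and $|x|\le\delta^{-1/4}$, it follows that
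$$\Big|\hat G_n(x)-\Phi\big(x(1-2\hat\rho\delta x+\delta^2x^2)^{-1/2}\big)\Big|\le\Phi(-1/\delta).$$
The argument of $\Phi$ on the left is
$$x+\hat\rho\delta x^2+\tfrac12(3\hat\rho^2-1)\delta^2x^3+O(\delta^3x^4).$$
Taylor's formula gives (2.1) on this range, with a remainder bounded by $C\delta^3(1+|x|)^C\phi(x)+\Phi(-1/\delta)$. Outside the range, the correction terms and the tails of $\Phi$ are $O(\delta^3)$. By monotonicity, so are the tails of $\hat G_n$. All bounds are uniform in $\hat\rho\in[-1,1]$.

Let $\zeta_u:=n^{-1/2}\sum z_iu_i$ and $\zeta_v:=n^{-1/2}\sum z_iv_i$, so that $b:=\hat\beta-\beta=\zeta_u/(\mu+\zeta_v)$. Let $W=(w_{jl})$ be the sample second-moment matrix of $(u,v)$ after projecting out $z$, and let $\Sigma$ be the error covariance matrix. The structural and first-stage residuals are the corresponding projections of $u-bv$ and $v$. Therefore
$$\frac\mu{\hat\mu}=\frac{\sqrt{w_{22}}}{1+\zeta_v/\mu},\qquad\hat\rho=\frac{w_{12}-bw_{22}}{\sqrt{w_{22}(w_{11}-2bw_{12}+b^2w_{22})}}.$$

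These are smooth functions of $Q:=(\zeta_u/\mu,\zeta_v/\mu,W-\Sigma)$ on a fixed ball $|Q|\le\delta_0<1$, with derivatives bounded uniformly in $\rho_n$. At $Q=0$ they equal $1$ and $\rho_n$. On this ball, set
$$S_n:=\mu\,(\mu\hat\rho/\hat\mu-\rho_n)\,x^2\phi,$$
and set $S_n:=0$ elsewhere. By (2.1), $M_n\le C(1+\mu|Q|)$ on the ball. Since $\mu^2\le Cn$, Gaussian and chi-square tail bounds give $\mathbb P(\mu|Q|>x)\le Ce^{-x^2/C}$ for $x\le\mu$. This proves Assumption 1(iii) with $\varepsilon_n=e^{-N/C}$.

Linearizing at $Q=0$ gives $T_n=\zeta_u+o_p(1)$ and
$$\mu(\mu\hat\rho/\hat\mu-\rho_n)=-(1-\rho_n^2)\zeta_u-\rho_n\zeta_v+\pi_n\sqrt n\big\{w_{12}-\rho_n-\tfrac{\rho_n}2(w_{11}-1)\big\}+o_p(1).$$
The matrix $W$ is asymptotically normal and independent of $(\zeta_u,\zeta_v)$. The limit $Z_\rho$ is therefore jointly Gaussian with $T$, and $\operatorname{Cov}(T,Z_\rho)=-(1-\rho^2)-\rho^2=-1$. If $\pi=\rho=0$, then $Z_\rho=-T$. □

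**Proof of Corollary 5.1.** Under (5.1), $\pi=\rho=0$, $\sqrt m/N=1$ and $\mu\rho_n=\eta$. Also,
$$\hat\beta_{\rm OLS}-\beta=\{\rho_n+O_p(n^{-1/2})\}\{1+o_p(1)\},$$
so $H_n=\eta-T_n+o_p(1)$. Proposition 3.1 and Theorem 5.1 give the representation of $\hat a_n$ and the positive limits.

The law of $B\circ\Phi$ is invariant under $f(x)\mapsto-f(-x)$, so $\psi$ is even. It is positive and log-concave, and hence non-increasing on $[0,\infty)$. Considering only the point $x=1$ gives
$$\psi(y)\le\mathbb P\{B(\Phi(1))\le c-(y-\tfrac12)\phi(1)\}.$$
Thus $y^{-1}\log\psi(y)\to-\infty$, and concavity implies that $\psi(y+1)/\psi(y)\to0$ as $y\to\infty$. For $\eta\ge z+2$,
$$\lim_{n\to\infty}\mathbb P(T_n\le z\mid\mathcal P)=\frac{\mathbb E[\psi(\eta-T)\mathbb I_{\{T\le z\}}]}{\mathbb E\psi(\eta-T)}\le\frac{\psi(\eta-z)}{\psi(\eta-z-1)\,\mathbb P(z+1\le T\le z+2)}.$$
The right side tends to zero as $\eta\to\infty$. □

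The last proof uses a standard Edgeworth bound, in a form that applies to empirical distributions.

**Lemma C.1.** *Let $n\ge2$. Let $X$ have mean zero, variance one and characteristic function $\chi$, with $|\chi(u)|\le1-\delta$ for $1\le|u|\le n$. Let $j\in\{4,5\}$ and suppose that $\ell:=n^{1-j/2}\mathbb E|X|^j\le1$. Then the cdf of the normalized sum of $n$ independent copies of $X$ is uniformly within $C_\delta\ell$ of its Edgeworth expansion with $j-3$ correction terms.*

**Proof.** Apply Esseen's smoothing inequality with cut-off $n^{3/2}$. The coefficients of the expansion are bounded because $\ell\le1$. The smoothing error is thus $O(n^{-3/2})=O(\ell)$.

For $|u|\le\ell^{-1/(j-2)}/C$, the two Fourier transforms differ by at most $C\ell|u|^je^{-u^2/C}$, with $C$ an absolute constant (Bhattacharya and Rao, 1976, Section 9). This range contributes $O(\ell)$.

The inequality $1-|\chi(2u)|^2\le4(1-|\chi(u)|^2)$ extends the hypothesis to $|\chi(u)|\le1-\delta\min\{u^2,1\}/8$ for $|u|\le n$. On the remaining range, the two transforms are therefore bounded by $\exp(-\delta\min\{u^2,n\}/8)$ and $Ce^{-u^2/4}$. Their integrals against $du/|u|$ over that range are at most $C_\delta\ell$. □

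**Proof of Proposition 6.1.** Here $p=-\gamma(x^2-1)\phi/6$ and $S=-Z_\gamma(x^2-1)\phi/6$, so the support condition of Theorem 3.1 holds.

Since $y_i$ has a density, there is a $\delta>0$ such that its characteristic function has modulus at most $1-3\delta$ for $|u|\ge1/2$. When $n^{-1}\sum|y_i|\le2$, the empirical characteristic function $\hat\chi$ is 2-Lipschitz. Hoeffding's inequality on a grid of $O(n)$ points shows that, on this event and apart from a set of probability at most $e^{-n/C}$,
$$\sup_{1/2\le|u|\le2n}|\hat\chi(u)|\le1-2\delta.\tag{C.1}$$
If also $\hat\sigma\in[1/2,2]$, the standardized empirical distribution satisfies the condition on $\chi$ in Lemma C.1.

(a) For bounded data, these conditions hold outside an event of probability at most $e^{-n/C}$. Lemma C.1 with $j=5$ then gives a two-term expansion of $\hat G_n$ with remainder at most $Cn^{-3/2}$. Its coefficients are Lipschitz functions of the first four sample moments. Hoeffding's inequality and the delta method give Assumption 1 with $\varepsilon_n=e^{-n/C}$, and Theorem 3.1 applies.

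(b) The first claim follows from Section 6.1 and Theorem 3.1. For the second, let
$$E_n:=\{\|\hat G_n-\Phi\|_\infty\ge\|p\|_\infty/(2\sqrt n)\}.$$
Then $\mathbb P(E_n)\to1$. By the Dvoretzky–Kiefer–Wolfowitz inequality and $m/(n\log n)\to\infty$,
$$\mathbb P(\mathcal P\cap E_n)\le2e^{-m/(Cn)}=o(n^{-\nu}).\tag{C.2}$$

Next, let $F_n:=\{|y_1^3/n+\gamma|\le n^{-1/6}\}$. This event places $y_1$ in an interval near $-(\gamma n)^{1/3}$ with length of order $n^{1/6}$. Hence $\mathbb P(F_n)\ge n^{-\nu}$ for large $n$.

Let $F_n'$ be the event that the sample $y_2,\dots,y_n$ satisfies (C.1), has its first three moments within $n^{-1/3}$ of their expectations, and has fourth moment at most $2\mathbb Ey_1^4$. This event is independent of $F_n$, and $\mathbb P(F_n')\to1$.

On $F_n\cap F_n'$, the full sample satisfies
$$\hat\sigma=1+O(n^{-1/3}),\qquad\hat\gamma=O(n^{-1/6}),\qquad n^{-1}\sum(y_i-\bar y)^4=O(n^{1/3}).$$
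Including $y_1$ changes $\hat\chi$ by at most $2/n$, so Lemma C.1 applies with $j=4$. It gives
$$\|\hat G_n-\Phi\|_\infty=O(n^{-2/3})=o(m^{-1/2}).$$
By Lemma B.4(a), $\hat a_n\to a(0)$ uniformly on $F_n\cap F_n'$. Hence $\mathbb P(\mathcal P)\ge n^{-\nu}/C$. With (C.2), this gives $\mathbb P(E_n\mid\mathcal P)\to0$, and so $\Delta_{n,m}\to1$. □
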